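# Optimal domains with grazing contact in an elliptic variational inequality

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper concerns the shape optimization problems of Neittaanmäki, Sokolowski and Zolesio [11]. A membrane under a load $f$ occupies a plane domain of given area. On a part $\Gamma(v)$ of the boundary its deflection satisfies the Signorini conditions $y\ge0$, $\partial_ny\ge0$, $y\,\partial_ny=0$. The curve $\Gamma(v)$ is chosen so as to minimize the contact force $\partial_n y$, measured either with a weight $\phi$ or in a dual norm. In the computations of [11] the cost is lowered by lifting the membrane off its support. The gradient used there is justified only if the set of *grazing* points, where $y=\partial_ny=0$, is negligible. We ask what kind of contact an optimal domain has. Must it lift off, and does it avoid grazing, at least for generic data?

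We shall show that both answers are negative. There are nonempty open sets of data, with loads in $C^2$, for which every optimal design has positive cost and touches the support along the whole of $\Gamma(v)$. Moreover, an arc of the optimal boundary is the free boundary of a classical obstacle problem. On this arc the membrane grazes, and the cost is not differentiable at the optimum. For the weighted cost, the data can be chosen so that the arc lies over any prescribed closed subinterval of $]0,1[$. For the dual norm we obtain a short arc, provided the lower bound $\alpha$ on the designs is less than $1$. In both cases the prescribed area is close to its least possible value. No regularity or symmetry of the optimal designs is assumed.

The proof replaces an arbitrary design by a better one of equal area, obtained from an obstacle problem. This operation is a form of partial balayage, see Gustafsson, Sakai [5]. To show that it respects the slope constraint we adapt Caffarelli's directional monotonicity argument [12, Chapter 4] to a Lipschitz fixed boundary. The regularity of the arc comes from Caffarelli [2] and Kinderlehrer, Nirenberg [8].

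For the existence of optimal domains we refer to Hlaváček, Nečas [7] and to [11]. Later gradient methods for contact problems regularize the contact law (Maury, Allaire, Jouve [10]) or assume that the grazing set has measure zero (Chaudet-Dumas, Deteix [3], for a penalized model). On a fixed domain, degenerate contact is exceptional in the sense of Fernández-Real, Ros-Oton [4]. The closest results known to us are finite-dimensional. Hilding, Klarbring, Petersson [6] give a three-bar structure whose optimum has zero gap and zero force, and such degeneracy can be stable in programs with complementarity constraints, see Scholtes, Stöhr [13]. Full contact at the optimum also occurs when the obstacle itself is the control (Adams, Lenhart, Yong [1]). We know of no earlier result of this kind for optimal domains.

## 2. Notation

We fix $0<\alpha<\beta<2$ and $C_1>0$, and put $D=\,]0,2[\times]0,1[$,
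$$U=\{v\in C^{0,1}([0,1])\mid \alpha\le v\le\beta,\ |v'|\le C_1\},\qquad U_{ad}=\Big\{v\in U\ \Big|\ \int_0^1v\,ds=C_2\Big\}.$$
These sets carry the topology of uniform convergence. For $v\in U$ let
$$\Omega(v)=\{x\in D\mid x_1<v(x_2)\},\quad \Gamma(v)=\{x\in D\mid x_1=v(x_2)\},\quad \Gamma_1(v)=\partial\Omega(v)\setminus\Gamma(v).$$
We write $\Omega_0=\Omega(\alpha)$ and $B(v)=\Omega(v)\setminus\overline\Omega_0$. The $L^2$ norm is $\|\cdot\|$, and functions in $H^1_0(\Omega(v))$ are extended by zero. Let $T[v]\in H_0^1(\Omega(v))$ solve $-\Delta T[v]=1$, and put
$$T=T[\alpha],\qquad q(s)=-\partial_1T(\alpha,s),\qquad \rho(x)=x_1(2-x_1)x_2(1-x_2).$$
The function $q$ is bounded and positive on $]0,1[$.

### 2.1. Variational inequality

Let $f\in C^2(\overline D)$ and
$$K(v)=\{\varphi\in H^1(\Omega(v))\mid\varphi=0\text{ on }\Gamma_1(v),\ \varphi\ge0\text{ on }\Gamma(v)\}.$$
The state $y=y(v)\in K(v)$ is the solution of
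$$\int_{\Omega(v)}\nabla y\cdot\nabla(\varphi-y)\ge\int_{\Omega(v)}f(\varphi-y)\qquad\forall\varphi\in K(v).\tag{2.1}$$

### 2.2. Cost functionals

For $\phi\in H_0^1(D)$ let
$$I_\phi(v)=\int_{\Omega(v)}(\nabla y(v)\cdot\nabla\phi-f\phi).$$
By (2.1) this is nonnegative for $\phi\ge0$. It therefore defines a nonnegative measure $\mu(v)\in H^{-1}(D)$ on $\Gamma(v)$, the contact force. The second cost is
$$J(v)=\sup_{\phi\in M}I_\phi(v),\qquad M=\{\phi\in H^2(D)\cap H_0^1(D)\mid\phi\ge0,\ \|\Delta\phi\|\le1\}.$$
Thus we take $\|\Delta\phi\|$ as the $H^2$ norm in the definition of [11]. Let $G=(-\Delta)^{-1}$ with Dirichlet conditions on $\partial D$. If $\mu=\mu(v)\ne0$, then $J(v)=\|G\mu\|$, and the supremum is attained at
$$\phi_\mu=G^2\mu/\|G\mu\|.\tag{2.2}$$

### 2.3. An obstacle problem

For $v\in U$ let $u[v]$ minimize $\int(\frac12|\nabla u|^2+fu)$ among nonnegative $u\in H_0^1(\Omega(v))$. By the standard theory [9], $u=u[v]$ belongs to $C(\overline D)\cap W^{2,p}_{loc}(\Omega(v))$ for all $p<\infty$, it increases with $v$, and
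$$\Delta u=f\chi_{\{u>0\}}\le f\quad\text{in }\Omega(v).\tag{2.3}$$

The map $v\mapsto u[v]$ is continuous into $C(\overline D)$. Indeed, for $v_1\le v_2$ the comparison principle gives
$$0\le u[v_2]-u[v_1]\le\|f\|_\infty\sup_{\Gamma(v_1)}T[v_2],$$
and the functions $T[v]$ are equicontinuous by the uniform cone condition.

## 3. Shape optimization problems

The two problems are

$(P_\phi)$ minimize $I_\phi$ over $U_{ad}$;

$(P)$ minimize $J$ over $U_{ad}$.

Both have solutions [11, Lemmas 3.1 and 3.2].

Let $S\subset\,]0,1[$ be a closed interval. All intervals are assumed to have positive length. We say that an optimal solution $v$, for the cost $F=I_\phi$ or $F=J$, **grazes over $S$** if it has the following three properties.

1. $y(v)=0$ on all of $\Gamma(v)$, $y(v)<0$ in $\Omega(v)$, and $F(v)>0$.
2. Near the arc $\Gamma(v)\cap\{x_2\in S\}$, the function $u=-y(v)$, extended by zero, solves $\Delta u=f\chi_{\{u>0\}}$. On this arc $y(v)=|\nabla y(v)|=0$. The arc is of class $C^1$, and it is analytic if $f$ is.
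3. There are nonzero $k\in C_0^\infty(\operatorname{int}S)$ such that $v\pm tk\in U_{ad}$ for small $t$. For each of them
$$\liminf_{t\downarrow0}\frac{F(v+tk)+F(v-tk)-2F(v)}{t}>0.$$

**Theorem 3.1.** *Let $X=\{\phi\in C^3(\overline D)\mid\phi=0\text{ on }\partial D\}$.*

*(a) For every closed interval $S\subset\,]0,1[$ there is a nonempty open set of data $(f,\phi,C_2)\in C^2(\overline D)\times X\times\,]\alpha,\beta[$, with $\phi\in M$, for which every optimal solution of $(P_\phi)$ grazes over $S$.*

*(b) If $\alpha<1$, there are an interval $S$ and a nonempty open set of data $(f,C_2)\in C^2(\overline D)\times\,]\alpha,\beta[$ for which every optimal solution of $(P)$ grazes over $S$.*

### 3.1. A sufficient condition for grazing

Let $S\subset\Sigma\subset W$ be closed intervals in $]0,1[$, with $\Sigma\subset\operatorname{int}W$. In (A2) and (A4) a number $s\in[0,1]$ stands for the point $(\alpha,s)$. The first two assumptions concern a reference weight $\phi_0$ and an auxiliary function $h_0$.

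**(A1)** $\phi_0\in C^2(\overline D)$ vanishes on $\partial D$, and $c_0\rho\le-\Delta\phi_0\le1/c_0$ for a constant $c_0>0$. The function $h_0\in C^\infty(\overline D)$ satisfies $h_0>0$ and $\Delta h_0<0$ on $\overline D$.

**(A2)** With $g_0=\phi_0/h_0$ we have $\min_Sg_0>\sup_{[0,1]\setminus\Sigma}g_0$, and on $W$
$$\partial_1\phi_0>C_1|\partial_2\phi_0|,\qquad\partial_1h_0>C_1|\partial_2h_0|,\qquad-C_1\partial_1g_0>|\partial_2g_0|.\tag{3.1}$$

The other two concern a reference load $f_0\in C^2(\overline D)$.

**(A3)** The solution $u_0\in H_0^1(\Omega_0)$ of $\Delta u_0=f_0$ is positive in $\Omega_0$. The zero set in $]0,1[$ of the pressure $p_0=-\partial_1u_0(\alpha,\cdot)$ is $\Sigma$.

**(A4)** For $x_1\ge\alpha$ we have $f_0\le1/h_0$, with equality if $x_2\in\Sigma$. Moreover $f_0<0$ on $[0,1]\setminus\operatorname{int}W$, and $C_1\partial_1f_0>|\partial_2f_0|$ at the zeros of $f_0$ on $W$.

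We add a small downward load $\delta$ and allow an extra area of the same order:
$$\|f-(f_0-\delta)\|_{C^2(\overline D)}<\delta^2,\qquad|C_2-\alpha-m\delta|<\delta^2.\tag{3.2}$$
The weights range over
$$\Phi=\{\phi\in H^2(D)\cap H^1_0(D)\mid c_0\rho\le-\Delta\phi\le1/c_0,\ \|\phi-\phi_0\|_{C^1(\overline D)}\le\kappa\}.$$
This set is convex. By odd reflection and elliptic regularity it is compact in $C^1(\overline D)$.

**Theorem 3.2.** *Assume (A1) and (A2). There are $\kappa,m,\eta_0>0$ with the following property. Let $f_0$ satisfy (A3), (A4) and $\eta:=\sup p_0\le\eta_0$. Let $\delta>0$ be small enough, depending on $f_0$, and let $f,C_2$ satisfy (3.2). Then for every $\phi\in\Phi$, every optimal solution of $(P_\phi)$ grazes over $S$.*

*The same holds for $(P)$ if, in addition, $\phi_0=\phi_{\mu_0}$ for the measure $\mu_0=p_0\,ds$ on $\Gamma(\alpha)$, and $c_0$ has been chosen small enough in terms of $\phi_0$.*

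We prove Theorem 3.2 in Section 4 and deduce Theorem 3.1 in Section 5.

## 4. Structure of optimal solutions

### 4.1. Choice of constants

Fix $\lambda_0<\lambda_1<\lambda_2$ strictly between $\sup_{[0,1]\setminus\Sigma}g_0$ and $\min_Sg_0$. Choose smooth functions $1\ge\xi_0\ge\xi_1\ge\xi_2\ge0$ of $s$ such that

- $\operatorname{supp}\xi_0\subset\{g_0(\alpha,\cdot)>\lambda_0\}$ and $\xi_0\not\equiv\xi_1$;
- $\xi_1=1$ on $\operatorname{supp}\xi_2$;
- $\xi_2=1$ near $\{g_0(\alpha,\cdot)\ge\lambda_1\}$.

Put $m_i=\int_0^1\xi_i\,q\,h_0(\alpha,s)\,ds$ and $m=(m_0+m_1)/2$. Then $m_1<m<m_0$.

The positive constants $c,C$ do not depend on $f_0$, $\eta$ or $\delta$. The symbol $o(1)$ refers to $\delta\to0$ with $f_0$ fixed, uniformly in the remaining data and in the designs. We choose $\kappa$, then $\eta_0$, then $\delta$ sufficiently small.

Let
$$\varepsilon=\sqrt{2C_1(C_2-\alpha)},\qquad Q=[\alpha,\alpha+2\varepsilon]\times[0,1],\qquad U_\varepsilon=\{v\in U\mid v\le\alpha+2\varepsilon\}.$$
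We may assume $\alpha+2\varepsilon<\beta$ and $\varepsilon<C_1/2$. The slope constraint then gives
$$v\in U,\ |\Omega(v)|\le C_2\quad\Longrightarrow\quad v\le\alpha+\varepsilon.\tag{4.1}$$

Define $h$ by $1/h=1/h_0+f-f_0$. Then $h=h_0+O(\delta)$ in $C^2$, so $\Delta h\le-c$. By (A4),
$$f\le1/h\ \text{ in }Q,\quad\text{with equality for }x_2\in\Sigma.\tag{4.2}$$
Also $f<f_0$. The set $\{f=0\}\cap Q$ has measure zero, because $\partial_1f>0$ on it.

For $\phi\in\Phi$ put $g=\phi/h$. If $\kappa$ and $\delta$ are small, then $\phi,h,g$ satisfy (3.1) with a margin $c$ in $Q\cap\{x_2\in W\}$. In $Q$ we also have
$$\begin{aligned}&g<\lambda_0\ \text{ if }x_2\notin\operatorname{int}\Sigma,&&g>\lambda_0\ \text{ if }x_2\in\operatorname{supp}\xi_0,\\&g<\lambda_1\ \text{ if }\xi_2(x_2)<1,&&g>\lambda_2\ \text{ if }x_2\in S.\end{aligned}\tag{4.3}$$
Fix a constant $\Lambda$ which exceeds $\max_{\overline D}g$ for all $\phi\in\Phi$ and all small $\delta$.

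By the maximum principle, the solution of $\Delta u=f$ in $H_0^1(\Omega_0)$ is $u_0+(\delta+O(\delta^2))T$. It is positive, so it equals $u[\alpha]$. Its pressure is
$$p:=-\partial_1u[\alpha](\alpha,\cdot)=p_0+(\delta+O(\delta^2))q>0\quad\text{on }]0,1[.\tag{4.4}$$

### 4.2. Designs in full contact

**Lemma 4.1.** *For $v\in U_\varepsilon$ and $B=B(v)$ we have, in $L^2(\Omega(v))$,*
$$\|\nabla(u[v]-u[\alpha])\|\le2\eta|B|^{1/2},\qquad\|\nabla(T[v]-T)\|\le C|B|^{1/2},\qquad\|\nabla(y(v)+u[\alpha])\|=o(1).$$

*Proof.* Let $w=u[v]-u[\alpha]$. Test the obstacle problem with $u[\alpha]$ and use Green's formula in $\Omega_0$. Since $w=0$ on $\Gamma(v)$, we get
$$\|\nabla w\|^2\le\int_0^1p\,w(\alpha,s)\,ds-\int_Bfw\le(\sup p+2\varepsilon\|f\|_\infty)\int_B|\partial_1w|.$$
This gives the first estimate. The same computation with $f=-1$ gives the second.

For $w=y(v)+u[\alpha]$, testing (2.1) with $-u[\alpha]$ gives
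$$\|\nabla w\|^2\le\int_Bfw-\int_0^1p\,w(\alpha,s)\,ds.$$
As $w\ge0$ on $\Gamma(v)$, we have $-w(\alpha,s)\le\int_\alpha^{v(s)}|\partial_1w|\,dx_1$. With Poincaré's inequality, the right-hand side is at most $o(1)\|\nabla w\|$. $\square$

**Lemma 4.2.** *For $v\in U_\varepsilon$ there is $\tilde v\in U$, $\tilde v\le v$, such that $\{u[v]>0\}=\Omega(\tilde v)$. The map $v\mapsto\tilde v$ is monotone and continuous. Moreover*
$$y(\tilde v)=-u[v]=-u[\tilde v],\qquad\mu(\tilde v)=\Delta u[v]-f\chi_{\Omega(\tilde v)}\ \text{ in }D.\tag{4.5}$$
*In particular, $\mu(\tilde v)$ vanishes in $\Omega(v)$.*

*Proof.* Let $u=u[v]$, $e=(C_1,\pm1)$ and $N=\{(\alpha,s)\mid f_0(\alpha,s)\ge0\}$. There are $b,\sigma,r>0$, depending on $f_0$ but not on $\delta$, such that the $4r$-neighbourhood $N'$ of $N$ lies in $D$ and
$$\partial_ef+bf\ge\sigma,\qquad\partial_eu_0+bu_0\le0\qquad\text{a.e. in }N'.\tag{4.6}$$
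The first inequality follows from (A4) for large $b$. The second expression vanishes for $x_1>\alpha$, and its limit from the left at $x_1=\alpha$ is $-C_1p_0\le0$. At a zero of $p_0$ we have $p_0'=0$, and there the left $x_1$-derivative of the expression is $C_1f_0>0$. Compactness of $N$ gives (4.6).

Let $z\in\Omega(v)$ be a zero of $u$. Then $z\in Q$, since $u\ge u[\alpha]$. Also $f(z)\ge0$, by (2.3) and the strong maximum principle. Hence $\operatorname{dist}(z,N)<r$ for small $\delta$. For $0<t<r/|e|$ consider, in the disc $|x-z|<2r$, the function
$$w(x)=\exp(bt)\,u(x+te)-u(x)=\int_0^t\exp(bs)\,(\partial_eu+bu)(x+se)\,ds.$$
Where $w(x)>0$ we have $u(x+te)>0$. Thus $x+te\in\Omega(v)$, and $x\in\Omega(v)$ by the slope constraint. At such points (2.3) gives
$$\Delta w\ge\exp(bt)f(x+te)-f(x)\ge\sigma t.$$
So $w^+$ is subharmonic in the disc. By Lemma 4.1, $u\to u_0$ in $H^1$ as $\delta\to0$. The mean value inequality and (4.6) now give
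$$\sup_{|x-z|\le r}w\le C_{r,b}\,t\,\|(\partial_eu+bu)^+\|_{L^2(N')}=o(1)\,t.$$
Suppose $w(z)>0$. The maximum principle for $w-\sigma t|x-z|^2/4$ in $\{w>0,\ |x-z|<r\}$ yields a point of the circle $|x-z|=r$ where $w\ge\sigma tr^2/4$. This is impossible for small $\delta$. Therefore $u(z+te)=0$.

For zeros outside $\Omega(v)$ the same conclusion follows from the slope constraint. Thus the zero set of $u$ in $]0,\infty[\times]0,1[$ is preserved by motion in both directions $e$ within this half-strip. It is therefore of the form $\{x_1\ge\tilde v(x_2)\}$ with $|\tilde v'|\le C_1$. Clearly $\alpha\le\tilde v\le v$ and $u[\tilde v]=u$, and $\tilde v$ increases with $v$.

For bounded $\varphi\in K(\tilde v)$ with $\varphi\ge0$, test $\Delta u=f$ in $\Omega(\tilde v)$ with $\varphi\min(nu,1)$ and let $n\to\infty$. We obtain $\int_{\Omega(\tilde v)}(\nabla u\cdot\nabla\varphi+f\varphi)\le0$. This integral vanishes for $\varphi\in H_0^1(\Omega(\tilde v))$, so by truncation the inequality holds on all of $K(\tilde v)$. Hence $-u$ solves (2.1) for $\tilde v$, and (4.5) follows.

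Finally, let $v_n\to v$, and let $d$ be a cluster point of $\tilde v_n$. Passing to the limit in (2.3) gives $f\chi_{\Omega(d)}=f\chi_{\Omega(\tilde v)}$ in $\Omega(v)$. Since $f\neq0$ a.e. in $Q$, we have $d=\tilde v$. $\square$

We call $v\in U_\varepsilon$ *adherent* if $\tilde v=v$. Every design $\tilde v$ is adherent.

**Lemma 4.3.** *Let $v$ be adherent and $|\Omega(v)|\le C_2$. Then $\mu(v)(\{g>\lambda_0\})>0$. If $v\in U_{ad}$, then also*
$$\int_0^1(v-\alpha-\varepsilon\xi_2)^+\,ds\ge c\delta.\tag{4.7}$$

*Proof.* The function $w=u[v]-u[\alpha]\ge0$ is harmonic in $\Omega_0$. By Lemma 4.1,
$$\int w=\int\nabla w\cdot\nabla(T[v]-T)\le C\eta\delta.$$
By (4.5), $\Delta w=f\chi_{B(v)}+\mu(v)-p\,ds$, where the last measure is carried by $\Gamma(\alpha)$. We test this with $\xi_i(x_2)h(x)$, cut off near $x_1=0$ and $x_1=2$. Using (4.2), (4.4) and $p_0=0$ on $\Sigma$, we find
$$\Big|\int_0^1\xi_i(v-\alpha)\,ds+\int\xi_ih\,d\mu(v)-m_i\delta\Big|\le C\eta\delta.$$
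If $\mu(v)$ vanished on $\{g>\lambda_0\}$, the case $i=0$ would give $C_2-\alpha\ge(m_0-C\eta)\delta$. For small $\eta_0$ this contradicts (3.2).

If $v\in U_{ad}$, the case $i=1$ gives
$$\int_0^1(1-\xi_1)(v-\alpha)\,ds\ge(m-\delta-m_1-C\eta)\delta\ge c\delta.$$
This implies (4.7), because $\xi_2=0$ where $\xi_1<1$. $\square$

### 4.3. Comparison of designs

For $\phi\in\Phi$, $\lambda\in[\lambda_0,\Lambda]$ and $v\in U_\varepsilon$ define
$$\psi=\min(\phi,\lambda h),\qquad L_\lambda(v)=\int_{\Omega(v)}(\lambda-f\psi-\nabla u[v]\cdot\nabla\psi).$$
The function $\psi\in H_0^1(D)$ is nonnegative and superharmonic. By (4.2) and (4.3),
$$\lambda-f\psi\ge0\ \text{ in }Q,\quad\text{with equality where }g\ge\lambda.\tag{4.8}$$
For adherent $v$ we have $L_\lambda(v)=I_\psi(v)+\lambda|\Omega(v)|$. The next lemma shows that lifting off has a positive price.

**Lemma 4.4.** *Let $v\in U_\varepsilon$, $y=y(v)$ and $w=y+u[v]$. Then $w\ge0$ and*
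$$I_\phi(v)+\lambda|\Omega(v)|\ge L_\lambda(v)+c\int_{\Omega(v)}\rho w+c\int_Wy(v(s),s)\,ds.$$

*Proof.* By (2.3), $w$ is superharmonic in $\Omega(v)$. Its boundary values are nonnegative, so $w\ge0$, and hence $w\ge y^+$. Since $I_\phi\ge I_\psi$, it suffices to estimate
$$I_\psi(v)+\lambda|\Omega(v)|-L_\lambda(v)=\int_{\Omega(v)}\nabla w\cdot\nabla\psi.$$

Approximate $\psi$ in $H^1$ by $\psi_n=\phi-j_n(\phi-\lambda h)$, where the $j_n$ are smooth convex approximations of $t\mapsto t^+$ with $0\le j_n'\le1$. Then $-\Delta\psi_n\ge c\rho$. Also $\nabla\psi_n$ is a convex combination of $\nabla\phi$ and $\lambda\nabla h$. By (3.1), $\partial_1\psi_n-v'\partial_2\psi_n\ge c$ on the part of $\Gamma(v)$ over $W$. Green's formula yields
$$\int_{\Omega(v)}\nabla w\cdot\nabla\psi\ge c\int_{\Omega(v)}\rho w+c\int_Wy(v(s),s)\,ds-C\int_{[0,1]\setminus W}y(v(s),s)\,ds.\tag{4.9}$$

It remains to absorb the last term. Take a smooth function $0\le\zeta\le1$ on $\overline D$, supported in $\{f_0<0\}$ and equal to $1$ near $\{\alpha\}\times([0,1]\setminus\operatorname{int}W)$. Testing (2.1) with $y-\zeta^{16}y^+$ gives $\int\nabla y\cdot\nabla(\zeta^{16}y^+)\le0$. Put $E=\|\nabla(\zeta^8y^+)\|$. By Hölder's inequality,
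$$E^2\le C_\zeta\int\zeta^{14}(y^+)^2\le C_\zeta\|\zeta^8y^+\|_{L^7}^{7/4}\Big(\int\rho y^+\Big)^{1/4}\Big(\int\rho^{-1/2}\Big)^{1/2}.$$
Sobolev's inequality holds uniformly in $v$, so $E\le C_\zeta\int\rho y^+$. Consequently
$$\int_{[0,1]\setminus W}y(v(s),s)\,ds\le\int_{\Omega(v)}|\partial_1(\zeta^8y^+)|\le C_\zeta|\{y>0\}|^{1/2}\int_{\Omega(v)}\rho w.$$
By Lemma 4.1, $y\to-u_0<0$ in $L^2(\Omega_0)$. Thus $|\{y>0\}|=o(1)$, and the last term of (4.9) is absorbed by the first. $\square$

The passage from $v$ to $\tilde v$ loses area. We restore it where $g$ is largest. Let
$$\ell_\lambda(s)=\alpha+\big|\{x_1\in[\alpha,\alpha+2\varepsilon]\mid g(x_1,s)>\lambda\}\big|.$$
By (4.3) and the third inequality of (3.1), $\ell_\lambda$ belongs to $U_\varepsilon$ and depends continuously on $(\lambda,\phi)$. For $\alpha\le x_1<\alpha+2\varepsilon$, the conditions $g(x)>\lambda$ and $x_1<\ell_\lambda(x_2)$ are equivalent.

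**Lemma 4.5.** *Let $v\in U$, $|\Omega(v)|\le C_2$ and $\phi\in\Phi$. The family*
$$v_\lambda=(\max(v,\ell_\lambda))^{\sim},\qquad\lambda_0\le\lambda\le\Lambda,$$
*contains exactly one element $R(v,\phi)$ of $U_{ad}$. It depends continuously on $\phi$. If $R(v,\phi)=v_\lambda$, then*
$$I_\phi(R(v,\phi))+\lambda C_2\le L_\lambda(v).$$

*Proof.* The family is continuous and nonincreasing in $\lambda$. Since $v_\Lambda=\tilde v$, we have $|\Omega(v_\Lambda)|\le C_2$.

Suppose that $|\Omega(v_\lambda)|\le C_2$. By (4.1), $\Gamma(v_\lambda)\cap\{g>\lambda\}$ lies in $\Omega(\ell_\lambda)$. Lemma 4.2 gives
$$\mu(v_\lambda)(\{g>\lambda\})=0.\tag{4.10}$$
For $\lambda=\lambda_0$ this would contradict Lemma 4.3, so $|\Omega(v_{\lambda_0})|>C_2$. Some $v_\lambda$ therefore has area $C_2$. By monotonicity this design is unique. Uniqueness and compactness of $[\lambda_0,\Lambda]$ give continuity in $\phi$.

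Let $v_\lambda\in U_{ad}$ and $d=\max(v,\ell_\lambda)$. Then
$$I_\phi(v_\lambda)+\lambda C_2=I_\psi(v_\lambda)+\lambda C_2=L_\lambda(\tilde d)\le L_\lambda(d)\le L_\lambda(v).$$
The first equality follows from (4.10). The first inequality follows from (4.8) and $u[\tilde d]=u[d]$. For the second, $\lambda-f\psi=0$ on $\Omega(d)\setminus\Omega(v)$, while $u[d]\ge u[v]$ and $\psi$ is superharmonic. $\square$

We also need to remove area where $g$ is small.

**Lemma 4.6.** *Let $v\in U_{ad}$ be adherent and $0<\tau\le1/2$. Then*
$$v^\tau=v-\tau(v-\alpha-\varepsilon\xi_2)^+$$
*belongs to $U$, and $L_\lambda(v^\tau)<L_\lambda(v)$ for all $\phi\in\Phi$ and $\lambda\in[\lambda_2,\Lambda]$.*

*Proof.* For small $\delta$ the function $a=\alpha+\varepsilon\xi_2$ belongs to $U$. So does $v^\tau=(1-\tau)v+\tau\min(v,a)$. The map
$$\Theta(x)=\big(x_1-\tau(x_1-a(x_2))^+,\,x_2\big)$$
takes $\Omega(v)$ onto $\Omega(v^\tau)$. It is the identity on $\Omega_0$, and its derivative differs from the identity by at most $C\tau$.

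Let $z\in H^1_0(\Omega(v))$ have a bounded Laplacian in $\Omega(v)$, and put $z^\tau=z\circ\Theta^{-1}$. A change of variables and integration along horizontal segments give
$$\begin{aligned}\|\nabla(z^\tau-z)\|^2&=\|\nabla z^\tau\|^2-\|\nabla z\|^2+2\int_{\Omega(v)}(z^\tau-z)\Delta z\\&\le C\tau\int_{B(v)}\big(|\nabla z|^2+\varepsilon\|\Delta z\|_\infty|\nabla z|\big).\end{aligned}$$
By Lemma 4.1 this is at most $C\tau\eta^2\delta$ for $z=u:=u[v]$, and at most $C\tau\delta$ for $z=T[v]$.

Let $\hat u\in H_0^1(\Omega(v^\tau))$ solve $\Delta\hat u=f$, and let $w=u-\hat u$. The maximum principle gives $w\ge0$ and $\hat u\le u[v^\tau]$. Moreover $\hat u$ is the orthogonal projection of $u$ onto $H_0^1(\Omega(v^\tau))$. Hence
$$\int w=\int\nabla w\cdot\nabla(T[v]-T[v]^\tau)\le\|\nabla(u-u^\tau)\|\,\|\nabla(T[v]-T[v]^\tau)\|\le C\tau\eta\delta.$$

By (4.1) and (4.3), $g<\lambda_1$ on $\Omega(v)\setminus\Omega(v^\tau)$. In the open set $\{g>\lambda_1\}$, the continuous function $w\ge0$ is therefore harmonic inside $\Omega(v)$ and zero outside. It is thus subharmonic in this set, which contains a $c$-neighbourhood of $\{g\ge\lambda_2\}$. The Caccioppoli and mean value inequalities give
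$$\|\nabla w\|_{L^2(\{g\ge\lambda_2\})}\le C\int w.$$
Since $\psi=\phi$ outside $\{g\ge\lambda_2\}$,
$$\int\nabla w\cdot\nabla\psi=-\int w\Delta\phi+\int\nabla w\cdot\nabla(\psi-\phi)\le C\tau\eta\delta.$$

On $\Omega(v)\setminus\Omega(v^\tau)$ we have $f\psi\le g<\lambda_1$. By (4.7) this set has area at least $c\tau\delta$. Using $u[v^\tau]\ge\hat u$ and the superharmonicity of $\psi$, we obtain
$$L_\lambda(v^\tau)-L_\lambda(v)\le-c(\lambda_2-\lambda_1)\tau\delta+C\tau\eta\delta.$$
This is negative if $\eta_0$ is small. $\square$

### 4.4. Proof of Theorem 3.2

Let $v$ be an optimal solution.

*Step 1: a common form of optimality.* We claim that for every $d\in U$ with $|\Omega(d)|\le C_2$ there is $\phi\in\Phi$ such that
$$I_\phi(v)\le I_\phi(R(d,\phi)).\tag{4.11}$$
For $(P_\phi)$ we take the given weight.

Consider $(P)$. For an adherent design $a$, (4.5) gives
$$G\mu(a)=-u[a]-G(f\chi_{\Omega(a)}).$$
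By Section 2.3, this function depends continuously on $a$ in $C(\overline D)$ and equals $G\mu_0+o(1)$ uniformly. Hence $\phi_{\mu(a)}$ depends continuously on $a$ in $C^1(\overline D)$ and equals $\phi_0+o(1)$ in that norm. Its Laplacian is uniformly close to $\Delta\phi_0$.

The function $-\Delta\phi_{\mu(a)}$ is nonnegative and superharmonic. On a fixed disc it exceeds a positive constant determined by $\phi_0$. By Hopf's lemma, and comparison with $x_1x_2$ and its reflections at the corners, it is at least $c_0\rho$ if $c_0$ is small in terms of $\phi_0$. Thus $\phi_{\mu(a)}\in\Phi$.

By Schauder's theorem, the continuous map $\phi\mapsto\phi_{\mu(R(d,\phi))}$ has a fixed point $\phi\in\Phi$. It belongs to $M$, and
$$I_\phi(v)\le J(v)\le J(R(d,\phi))=I_\phi(R(d,\phi)).$$

*Step 2: full contact.* Apply (4.11) with $d=v$. Lemma 4.5 gives $I_\phi(v)+\lambda C_2\le L_\lambda(v)$ for some $\lambda$. Lemma 4.4 then forces $y(v)=-u[v]$. By (2.3), $f=0$ a.e. in $\Omega(v)\setminus\Omega(\tilde v)$, so $v=\tilde v$. By Lemma 4.3, $\mu(v)\ne0$, and the cost is positive. This proves property 1.

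*Step 3: the free boundary.* Apply (4.11) with $d=v^\tau$, and write $R(v^\tau,\phi)=(v^\tau)_\lambda$. If $\lambda\ge\lambda_2$, then Lemmas 4.5, 4.6 and 4.4 give
$$I_\phi(R(v^\tau,\phi))+\lambda C_2\le L_\lambda(v^\tau)<L_\lambda(v)\le I_\phi(v)+\lambda C_2,$$
contrary to (4.11). So $\lambda<\lambda_2$. By (4.3), $\ell_\lambda=\alpha+2\varepsilon$ on $S$, and hence
$$\ell_\lambda\ge\ell:=\alpha+\big(2\varepsilon-C_1\operatorname{dist}(\cdot,S)\big)^+.$$
It follows that the design $(\max(v^\tau,\ell))^\sim$ has area at most $C_2$.

Let $\tau\to0$ and put $d=\max(v,\ell)$. Then $|\Omega(\tilde d)|\le C_2$, while $\tilde d\ge\tilde v=v$. Therefore
$$\tilde d=v,\qquad u:=u[d]=-y(v).$$
By (4.1), the arc of $\Gamma(v)$ over $S$ lies in $\Omega(d)$. In that domain $u$ solves (2.3) and is of class $C^1$, so $\nabla u=0$ on the arc.

On the arc $f>0$, and $\{u=0\}$ has positive density because $v$ is Lipschitz. Under these conditions, for $f\in C^2$, the free boundary is $C^1$ and $u$ is $C^2$ up to it from the side $\{u>0\}$ [2]. Such a free boundary is analytic if $f$ is [8]. This proves property 2.

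*Step 4: nondifferentiability.* Since $u\ge u[\alpha]$ and $p>0$, we have $\alpha<v\le\alpha+\varepsilon$ on $S$. As $v$ is $C^1$ there and $\varepsilon$ is small, $|v'|<C_1/2$ on some subinterval. Every smooth $k$ of mean zero supported in it satisfies $v\pm tk\in U_{ad}$ for small $t$.

Now let $k$ be any direction as in property 3, and let $\phi\in\Phi$. For small $t>0$ put $v_t=v+tk$, $y_t=y(v_t)$ and $w=y_t+u$. Since $v_t\le d$, we have $u[v_t]\le u$, and so $w\ge0$. Apply Lemma 4.4 to $v_t$ with $\lambda=\Lambda$, so that $\psi=\phi$. Together with
$$\int\nabla(u-u[v_t])\cdot\nabla\phi\ge c_0\int\rho\,(u-u[v_t])$$
it gives
$$I_\phi(v_t)-I_\phi(v)\ge-t\int_S(f\phi)(v(s),s)\,k\,ds+o(t)+cE_t,\tag{4.12}$$
where $o(t)$ refers to $t\to0$ and
$$E_t=\int_{\Omega(v_t)}\rho w+\int_Wy_t(v_t(s),s)\,ds.$$

The function $k$ has mean zero, so it is positive on some interval. Take $\zeta\in C_0^\infty(\Omega(d))$, $\zeta\ge0$, supported over this interval and positive at a point of $\Gamma(v)$. By (2.3),
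$$\int_{\Omega(v_t)}\nabla w\cdot\nabla\zeta=I_\zeta(v_t)+\int_{\Omega(v_t)\setminus\Omega(v)}f\zeta\ge c't,$$
with $c'>0$ independent of $t$. By Green's formula the left-hand side is at most $C_\zeta E_t$. Hence $\liminf E_t/t>0$.

Adding (4.12) for $k$ and $-k$ proves property 3 for $I_\phi$. For $J$, take $\phi=\phi_{\mu(v)}\in\Phi$ and use $J\ge I_\phi$, with equality at $v$. $\square$

**Remark 4.1.** The algorithm of [11] differentiates the cost with the contact set held fixed. At our optimal designs this imposes a Dirichlet condition on all of $\Gamma(v)$. Since $\nabla y=0$ on the arc, the state then has zero shape derivative in the direction $k$. This computation therefore gives only the linear term of (4.12). It misses the positive contribution $cE_t$, which is of the same order.

## 5. Examples

### 5.1. Construction of loads

Any pair $\phi_0,h_0$ satisfying (A1) and (A2) admits reference loads with arbitrarily small pressure.

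**Lemma 5.1.** *Let $h_0\in C^\infty(\overline D)$ be positive. Let $\zeta\in C^\infty([0,1])$ be nonnegative, vanish exactly on $\Sigma$, and equal $1$ near $0$ and $1$. For every $\gamma>0$ there is $f_0\in C^2(\overline D)$ satisfying (A3) and (A4) with $p_0=\gamma\zeta q$.*

*Proof.* Let $0\le\theta(x_2)\le1$ be smooth, equal to $1$ on $\Sigma$ and supported in $\operatorname{int}W$. Put $f_1=\theta/h_0-\gamma(1-\theta)$. Its zeros on $\Gamma(\alpha)$ form a compact subset of $\operatorname{int}W\setminus\Sigma$. Add to $f_1$ a smooth, uniformly small function which is supported near these zeros, vanishes on $\Gamma(\alpha)$, and has a large $x_1$-derivative at the zeros. Then $f_1$ satisfies (A4).

Put $u_1=\gamma\zeta(x_2)T$. Define
$$u_2=\sum_{j=2}^4a_j(x_2)\frac{(x_1-\alpha)^j}{j!},$$
where $a_0=a_1=0$ and
$$a_{j+2}=\partial_1^j(f_1-\Delta u_1)(\alpha,\cdot)-a_j'',\qquad j=0,1,2.$$
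Then $\Delta(u_1+u_2)-f_1=O(|x_1-\alpha|^3)$. The $a_j$ are smooth and vanish near $0$ and $1$, where $f_1=\Delta u_1=-\gamma$.

The sum $u_1+u_2$ is positive in a strip of $\Omega_0$ along $\Gamma(\alpha)$. For $x_2$ near $\Sigma$ this holds because $u_1\ge0$ and $a_2=1/h_0>0$ on $\Sigma$. On the rest of the supports of the $a_j$, it holds because $\zeta q$ is bounded away from zero. Elsewhere $u_2=0$ and $u_1>0$.

Let $0\le\vartheta(x_1)\le1$ be a smooth cutoff for this strip, equal to $1$ near $\alpha$. Set
$$u_0=\vartheta(u_1+u_2)+(1-\vartheta)\gamma T.$$
This function is positive in $\Omega_0$ and has pressure $\gamma\zeta q$. It equals $\gamma T$ near the corners, so $\Delta u_0$ is smooth on $\overline\Omega_0$. Take $f_0=\Delta u_0$ for $x_1\le\alpha$ and $f_0=f_1$ for $x_1\ge\alpha$. $\square$

For fixed $\delta$, the conditions (3.2) define a nonempty open set. To prove Theorem 3.1 it remains to find $\phi_0$ and $h_0$.

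### 5.2. Proof of Theorem 3.1(a)

Property 3 was proved in Step 4 for an arbitrary fixed interval on which (4.3) holds, and (A2) is preserved when $S$ is shortened. It therefore suffices to verify (A1) and (A2) for $S$ symmetric about $1/2$. Choose symmetric $\Sigma$ and $W$, with $S\subset\operatorname{int}\Sigma$. Let
$$h_0=\sqrt{1+x_1},\qquad\phi_0=A(x_1)Z(x_2),\qquad Z(s)=1-(2s-1)^{2n}+s(1-s)/n.$$
Here $A$ is smooth, $A''<0$ on $[0,2]$, $A(0)=A(2)=0$, and
$$0<A'(\alpha)/A(\alpha)<1/(2+2\alpha).$$
Such a function exists. The quotient is negative when $-A''$ is concentrated to the left of $\alpha$ and positive when it is concentrated to the right, so a convex combination will do. We scale $A$ so that $\|\Delta\phi_0\|<1$.

The function $Z$ is symmetric and strictly concave, and $Z'/Z\to0$ uniformly on $W$ as $n\to\infty$. Hence (A2) holds for large $n$.

Let $r(x)$ be the distance from $x$ to the corners of $D$. Then $-\Delta\phi_0\ge c(A+Z)\ge c'r$, and $\rho\le Cr$. This gives (A1). For $\phi\in X$ the Laplacian vanishes at the corners, so
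$$|\Delta(\phi-\phi_0)|\le Cr\,\|\phi-\phi_0\|_{C^3}.$$
For small $c_0$ the set $\Phi\cap M$ therefore contains a neighbourhood of $\phi_0$ in $X$. Lemma 5.1 and Theorem 3.2 complete the proof. $\square$

### 5.3. Proof of Theorem 3.1(b)

The weight is now prescribed by (2.2). We first consider the measure $\sin\pi s\,ds$ on $\Gamma(\alpha)$. Its image under $G^2$ is $\phi_*=A(x_1)\sin\pi x_2$, where
$$\mathcal LA=a,\qquad\mathcal L=-d^2/dx_1^2+\pi^2,\qquad A(0)=A(2)=0,$$
and $a$ is the Dirichlet Green function of $\mathcal L$ on $]0,2[$ with pole $\alpha$. Both $a$ and $A$ are positive in $]0,2[$. We claim that
$$0<A'(\alpha)/A(\alpha)<\pi\coth\pi\alpha.\tag{5.1}$$

The upper bound follows from
$$(A'\sinh\pi x_1-\pi A\cosh\pi x_1)'=-a\sinh\pi x_1<0.$$
For the lower bound we use $2\alpha<2$. The function $a(\alpha+r)-a(\alpha-r)$ is annihilated by $\mathcal L$ on $]0,\alpha[$. It is zero at $r=0$ and positive at $r=\alpha$, hence positive in between. So $b(r)=A(\alpha+r)-A(\alpha-r)$ satisfies $\mathcal Lb>0$, $b(0)=0$ and $b(\alpha)>0$. Hopf's lemma gives $2A'(\alpha)=b'(0)>0$.

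For small $\nu>0$ take
$$h_0=\sinh\big((\pi-2\nu)x_1+\nu\big)\cos\big((\pi-\nu)(x_2-\tfrac12)\big).$$
Then $h_0>0$ and $\Delta h_0<0$ on $\overline D$. By symmetry and (5.1), the pair $\phi_*,h_0$ satisfies (3.1) at $(\alpha,1/2)$, and hence on a symmetric interval $W$.

The function $(\phi_*/h_0)(\alpha,\frac12+r)$ is a positive multiple of $\cos\pi r/\cos(\pi-\nu)r$. Its derivative is at most $-cr$ on $[0,\frac12]$. This property and (3.1) persist under $C^2$-small perturbations of $\phi_*$ which are symmetric about $x_2=1/2$.

Choose a short symmetric interval $\Sigma$ and a symmetric $\zeta$ as in Lemma 5.1, with $\zeta q$ close to $\sin\pi s$ in $L^2(0,1)$. If $P\in L^2(0,1)$ has sine coefficients $P_n$, the double sine series on $D$ gives
$$\|G^2(P\,ds)\|_{C^2(\overline D)}\le C\sum_{j,n\ge1}\frac{|P_n|}{j^2+n^2}\le C\|P\|_{L^2(0,1)}.$$
Hence $\phi_0=\phi_{\zeta q\,ds}$ satisfies (A2) for every symmetric $S\subset\operatorname{int}\Sigma$. It satisfies (A1) for small $c_0$, because $-\Delta\phi_0$ is continuous, positive and superharmonic.

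The normalization in (2.2) makes $\phi_0=\phi_{\mu_0}$ for every value of $\gamma$ in Lemma 5.1. We may therefore take $\gamma$ so small that $\eta\le\eta_0$, and apply Theorem 3.2. $\square$

In conclusion, grazing at the optimum cannot in general be removed by a small perturbation of the data in the norms above. Since polynomials are dense in $C^2(\overline D)$, it occurs even for polynomial loads, and the grazing arc is then analytic. Our construction needs $C_2$ close to $\alpha$ and does not cover the four numerical examples of [11]. We do not know whether stable grazing occurs for every $C_2\in\,]\alpha,\beta[$.
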